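# STATISTICS ON SPHERES AND PLANAR SHAPE SPACES: INTRINSIC MEANS OF MIXTURES AND AN EXACT SUPPORT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a Borel subset of a sphere, or of a real or complex projective space. It is shown that all distributions on $K$ have unique intrinsic means if and only if they all have unique extrinsic means. The same condition is necessary and sufficient when these distributions are blurred by isotropic noise of any magnitude, provided the noise density is a nonconstant, nondecreasing, convex $C^2$ function of the ambient inner product. Under this condition the Fréchet function has a positive definite Hessian at the mean, and the sample mean is asymptotically normal. The results cover all von Mises–Fisher mixtures with mean directions in an open hemisphere, and planar shapes from such a set $K$ observed with isotropic Gaussian landmark errors of arbitrary variance.

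*2020 Mathematics Subject Classification.* Primary 62R30; Secondary 62E20, 62H11.

*Key words and phrases.* Intrinsic mean, Procrustes mean, uniqueness, mixtures, shape space of $k$-ads.

## 1. Introduction

Large sample inference on the intrinsic mean of directions, axes or shapes rests on two hypotheses: the mean is unique, and the Hessian of the Fréchet function at the mean is nonsingular. General central limit theorems assume both ([5, 14]), and either may fail ([10, 15]). A. Bhattacharya and R. Bhattacharya [4] sought the broadest condition on the support under which a nonsingular limit is assured, with the planar shape space as their main case. Here we find the exact condition for that space, for spheres and for real projective spaces. We also show that it governs a large nonparametric class of distributions whose support is the whole manifold.

Throughout, $M$ is one of $S^d$, $\mathbb RP^d$, $\mathbb CP^d$ ($d\ge1$), with its standard metric scaled to have diameter $\frac\pi2$. Let $\rho$ be the geodesic distance, $m$ the normalized volume, and $t(p,x)=\cos^2\rho(p,x)$. When points are represented by unit vectors, $t(p,x)$ equals $\frac12(1+p'x)$ on the sphere and $|p^*x|^2$ on the projective spaces. The **cut locus** of $x$ is $C(x)=\{p:t(p,x)=0\}$. An **intrinsic mean** of a probability measure $Q$ is a global minimizer of the **Fréchet function**

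$$F(p)=\int_M\rho^2(p,x)\,Q(dx),\quad p\in M. \tag{1.1}$$

An **extrinsic mean** is defined in the same way with $\sin^2\rho$ in place of $\rho^2$. It is the mean direction on the sphere, and a top eigenvector of $\int xx^*Q(dx)$ on the projective spaces ([6]). For planar shapes it is the full Procrustes mean. We call a nonempty Borel set $K\subseteq M$ **admissible** if every distribution on $K$ has a unique extrinsic mean.

A **kernel** is a nonconstant function $h\in C^2[0,1]$ with $h,h',h''\ge0$, normalized so that

$$Q_{s,h}(dx)=h(t(s,x))\,m(dx),\quad s\in M, \tag{1.2}$$

is a probability measure. The choice $h(t)\propto e^{\kappa t}$, $\kappa>0$, gives the von Mises–Fisher, Watson and complex Watson distributions. We also allow the degenerate kernel $\delta$, with $Q_{s,\delta}=\delta_s$. A **mixture with centers in $K$** is a distribution

$$Q=E\,Q_{S,H}, \tag{1.3}$$

where $S$ is a random point of $K$ and $H$ is a random kernel, with any joint law. Taking $H=\delta$ gives all distributions on $K$. Other mixtures may be multimodal, asymmetric, and arbitrarily close to uniform.

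The article has three aims: (i) to prove that all mixtures with centers in $K$ have unique intrinsic means if and only if $K$ is admissible, and that admissibility is already necessary for any one fixed kernel (Theorem 2.4); (ii) to prove that for admissible $K$ these mixtures have positive definite Hessians and asymptotically normal sample means (Theorem 2.5); and (iii) to apply this to planar shapes with isotropic Gaussian landmark errors, for every number of landmarks and every error variance (Theorem 3.1). Necessity refers to the whole class of mixtures. A particular distribution on an inadmissible set may well have a unique mean.

Apart from the circle ([7, 13]), there are two main earlier sufficient conditions for uniqueness. The first, due to Karcher [16], W. S. Kendall [18] and Afsari [1], confines the support to a ball, which on our spaces has radius less than $\frac\pi4$. Schötz [22] has obtained sharp variance inequalities in such balls, and Pal [21] has found sharp radii for the degeneracy of the Hessian on spheres. The second condition, due to Le [19], requires the density to be a decreasing function of the distance from one point (see also [2]). In general neither applies even to a mixture of two von Mises–Fisher distributions. Huckemann and Lytchak [15] have recently shown that distributions with several means are dense, and they ask which families guarantee uniqueness. Theorem 2.4 answers this for the families (1.3).

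To indicate the method, we extend $F$ to a convex function on the convex hull of the embedded manifold. Noise preserves this convexity, by Gasper's positivity theorem for Jacobi series [11] and a differentiation rule for convolutions whose spherical case appears in Beatson and zu Castell [3]. Convex relaxations have been used by Mixon, Needham and Willey [20] to certify sample means in quotients of Euclidean spaces. For necessity, we reweight the centers to produce a noncontractible family of intrinsic means. Topological obstructions to continuous means are classical ([9]), and one is used in [15].

For zonal functions and Jacobi polynomials we refer to Helgason [12] and Szegő [23].

## 2. Uniqueness and asymptotic distribution

Embed $M$ in a Euclidean space $\mathcal E$ as follows. On the sphere let $j(x)=(1,x)/\sqrt2$. On the projective spaces let $j(x)=xx^*$, in the space of self-adjoint matrices with the trace inner product. In all cases
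$$\langle j(p),j(x)\rangle=t(p,x).$$

For $A\in\mathcal E$, let $L(A)$ be the set of maximizers of $p\mapsto\langle A,j(p)\rangle$ on $M$. As in [6], $A$ is **nonfocal** if $L(A)$ is a single point, and **focal** otherwise. On the sphere put $\gamma(A)=|a|$ for $A=(a_0,a)/\sqrt2$. On the projective spaces let $\gamma(A)$ be the difference of the two largest eigenvalues of $A$. Then $\gamma$ is continuous and positively homogeneous, and exactly one of the following holds.

(E1) $\gamma(A)>0$, $L(A)=\{\mu\}$, and $\langle A,j(\mu)-j(p)\rangle\ge\gamma(A)\sin^2\rho(\mu,p)$ for all $p$.

(E2) $\gamma(A)=0$, and $L(A)$ is the whole sphere or a projective subspace of positive dimension. In this case $L(A)$ meets every cut locus $C(x)$, and the inclusion $L(A)\to M$ is not null-homotopic.

The last assertion holds because $S^d$ is not contractible, and a projective line generates $\pi_1(\mathbb RP^d)$ or $\pi_2(\mathbb CP^d)$.

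The extrinsic means of $Q$ form the set $L(\int j\,dQ)$. In finite dimensions, the expectation of an integrable random vector with values in a convex set lies in that set. Hence $K$ is admissible if and only if every point of $\operatorname{conv}j(K)$ is nonfocal. Write
$$\gamma_K=\inf\{\gamma(A):A\in\operatorname{conv}j(K)\}.$$
This number is positive if $K$ is compact and admissible.

Since $M$ is two-point homogeneous, each kernel $h$ determines a function $g_h:[0,1]\to[0,\frac{\pi^2}4]$ by

$$g_h(t(p,s))=\int_M\rho^2(p,x)\,Q_{s,h}(dx). \tag{2.1}$$

The Fréchet function of the mixture (1.3) is then $F(p)=E\,g_H(t(p,S))$. Put $w_h=-g_h'$. For the degenerate kernel, $g_\delta(\cos^2r)=r^2$ and

$$w_\delta(\cos^2r)=\frac{2r}{\sin2r},\quad 0\le r\le\frac\pi2, \tag{2.2}$$

with $w_\delta(1)=1$ and $w_\delta(0)=\infty$. The right side increases with $r$. So $g_\delta$ is convex, and $w_\delta\ge a(\delta):=1$. The first lemma shows that noise preserves these properties.

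**Lemma 2.1.** *Let $h\ne\delta$ be a kernel. Then $p\mapsto g_h(t(p,s))$ is $C^2$ on $M$, and $g_h$ is convex and $C^1$ on $[0,1]$. Moreover $w_h\ge a(h)$, where $a(h)>0$ is the first Jacobi coefficient of $h$, given in (2.7).*

*Proof.* The right side of (2.1) is $C^2$ in $s$, and hence in $p$, because $t$ is symmetric. Thus $\psi(r)=g_h(\cos^2r)$ is $C^2$ on $\mathbb R$, and it is even about $0$ and about $\frac\pi2$. It follows that $g_h'(\cos^2r)=-\psi'(r)/\sin2r$ extends continuously to both endpoints.

The law of $t(s,\cdot)$ under $m$ has density proportional to $(1-t)^\alpha t^\beta$. Here $\alpha=\frac12\dim M-1$, and $\beta=\alpha,-\frac12,0$ in the spherical, real and complex cases, so that $\alpha\ge\beta\ge-\frac12$. For $i=0,1,2$, let $\nu_i$ be the probability measure on $[0,1]$ with density proportional to
$$\omega_i(t)=(1-t)^{\alpha+i}t^{\beta+i}.$$
Let $R^i_l$, $l\ge0$, be its orthogonal polynomials, normalized by $R_l^i(1)=1$. For continuous $f$, define a linear operator $T^i_f$ on polynomials by
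$$T_f^iR_l^i=\Big(\int fR_l^i\,d\nu_i\Big)R_l^i .$$
The $R_l^0$ are the zonal spherical functions of $M$, so the Funk–Hecke formula gives

$$(T_h^0q)(t(p,s))=\int_Mq(t(p,x))\,Q_{s,h}(dx) \tag{2.3}$$

for every polynomial $q$.

For $l\ge1$ and $i=0,1$, the differentiation formula and the differential equation of the Jacobi polynomials read

$$(R_l^i)'=\frac{l(l+\alpha+\beta+2i+1)}{\alpha+i+1}R_{l-1}^{i+1},\qquad(\omega_{i+1}R_{l-1}^{i+1})'=-(\alpha+i+1)\,\omega_iR_l^i. \tag{2.4}$$

Integrate by parts using the second identity. For $f\in C^1[0,1]$ this gives
$$\int fR_l^i\,d\nu_i=c_i\int f'R^{i+1}_{l-1}\,d\nu_{i+1},$$
where $c_i>0$ does not depend on $l$. With the first identity we get $(T_f^iq)'=c_iT_{f'}^{i+1}q'$. Hence

$$(T_h^0q)'=c_0\,T^1_{h'}q',\qquad(T_h^0q)''=c_0c_1\,T^2_{h''}q''. \tag{2.5}$$

Let $i=1$ or $2$. Since $\alpha+i\ge\beta+i>-\frac12$, Gasper's theorem [11] provides, for all $t_1,t_2\in[0,1]$, a probability measure $\eta_{t_1,t_2}$ on $[0,1]$ such that
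$$R_l^i(t_1)R_l^i(t_2)=\int R_l^i\,d\eta_{t_1,t_2}\quad\text{for every } l.$$
Therefore

$$(T_f^iq)(t_2)=\int f(t_1)\Big(\int q\,d\eta_{t_1,t_2}\Big)\nu_i(dt_1), \tag{2.6}$$

which is nonnegative if $f,q\ge0$ on $[0,1]$. As $h',h''\ge0$, (2.5) shows that $T_h^0$ maps polynomials that are convex and nonincreasing on $[0,1]$ to polynomials of the same kind.

Next, $T_h^0$ maps the function $t$ to $a(h)t+\text{const}$, where

$$a(h)=\int hR_1^0\,d\nu_0. \tag{2.7}$$

This is positive, because $R_1^0$ is strictly increasing with mean zero, while $h$ is nondecreasing and nonconstant.

By (2.2), $g_\delta(t)+t$ is continuous, convex and nonincreasing. Its Bernstein polynomials share these properties and converge to it uniformly. Passing to the limit in (2.3), we find that $g_h(t)+a(h)t$ is convex and nonincreasing. □

**Proposition 2.2.** *Let $K$ be admissible, and let $Q$ be the mixture (1.3) with centers in $K$. Then there is a point $\mu\in M$ such that $w=w_H(t(\mu,S))$ is integrable, $W=E(w\,j(S))$ is a positive multiple of a point of $\operatorname{conv}j(K)$, and $L(W)=\{\mu\}$. For all $p\in M$,*

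$$F(p)-F(\mu)\ge\gamma(W)\sin^2\rho(\mu,p), \tag{2.8}$$

*where $\gamma(W)>0$ and $\gamma(W)\ge\gamma_K\,E\,a(H)$.*

*Proof.* On the compact convex set $D=\operatorname{conv}j(M)$ define
$$\Phi(P)=E\,g_H(\langle P,j(S)\rangle).$$
This function is continuous, and it is convex by Lemma 2.1. Let $P$ be a minimizer, and put $\tau=\langle P,j(S)\rangle$ and $w=w_H(\tau)\in(0,\infty]$. We use the convention $\infty\cdot0=0$.

Fix $P_1\in D$ and let $\Delta=\langle P_1-P,j(S)\rangle$. For $0<\epsilon\le1$, the quotient
$$\frac{g_H(\tau+\epsilon\Delta)-g_H(\tau)}{\epsilon}$$
is at most $\frac{\pi^2}4$ and has nonnegative expectation. It decreases to $-w\Delta$ as $\epsilon\downarrow0$. By monotone convergence,

$$E\big(w\,\langle P_1-P,j(S)\rangle\big)\le0. \tag{2.9}$$

Take $P_1=\int j\,dm$, for which $\langle P_1,j(S)\rangle$ is a constant $b>0$. Convexity gives $0\le w\tau\le g_H(0)-g_H(\tau)\le\frac{\pi^2}4$. So (2.9) yields $b\,Ew\le\frac{\pi^2}4$.

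Thus $W=E(w\,j(S))$ is well defined, and $W/Ew\in\operatorname{conv}j(K)$. Since $K$ is admissible, $L(W)$ is a single point $\mu$. Hence $j(\mu)$ is the only maximizer of $\langle W,\cdot\rangle$ on $D$. By (2.9), $P$ is such a maximizer, so $P=j(\mu)$ and $\tau=t(\mu,S)$.

The tangent line inequality for $g_H$ now gives

$$F(p)-F(\mu)\ge E\big(w\,(t(\mu,S)-t(p,S))\big)=\langle W,j(\mu)-j(p)\rangle, \tag{2.10}$$

and (2.8) follows from (E1). Finally, $\gamma(W)\ge\gamma_KEw\ge\gamma_KE\,a(H)$. □

**Lemma 2.3.** *Let $A\in\mathcal E$ and $x\in M$. Then $A+cj(x)$ is focal for some $c\ge0$ if and only if $L(A)$ meets $C(x)$.*

*Proof.* Write $A_c=A+cj(x)$. If $A_c$ is focal, (E2) gives a point $\mu\in L(A_c)\cap C(x)$. For every $p$,
$$\langle A,j(\mu)\rangle=\langle A_c,j(\mu)\rangle\ge\langle A_c,j(p)\rangle\ge\langle A,j(p)\rangle,$$
so $\mu\in L(A)$.

Conversely, let $\mu\in L(A)\cap C(x)$. The set of $c\ge0$ with $\mu\in L(A_c)$ is closed and contains $0$. It is bounded, as one sees by comparing $\mu$ with $x$. Let $c$ be its largest element, and suppose that $\epsilon=\gamma(A_c)>0$. Since $\rho(\mu,x)=\frac\pi2$, the triangle inequality gives $t(p,x)\le\sin^2\rho(\mu,p)$. By (E1),
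$$\langle A_{c+\epsilon},j(\mu)-j(p)\rangle\ge\epsilon\sin^2\rho(\mu,p)-\epsilon\,t(p,x)\ge0$$
for all $p$, contrary to the choice of $c$. So $A_c$ is focal. □

**Theorem 2.4.** *Let $M$ be $S^d$, $\mathbb RP^d$ or $\mathbb CP^d$. For a nonempty Borel set $K\subseteq M$ the following are equivalent.*

*(a) $K$ is admissible.*

*(b) Every mixture with centers in $K$ has a unique intrinsic mean.*

*(c) For some kernel $h$, possibly $\delta$, every finite mixture $\sum_iv_iQ_{s_i,h}$ with all $s_i\in K$ has a unique intrinsic mean.*

*(d) Whenever a finitely supported distribution on $K$ has a unique intrinsic mean, that mean lies outside $C(x)$ for every $x\in K$.*

*Proof.* Proposition 2.2 shows that (a) implies (b), and (b) implies (c) trivially.

Before going on, we show how extrinsic means are turned into intrinsic ones. Fix a kernel $h$. Let $A=\sum_{i=1}^na_ij(s_i)$ with $a_i>0$ and $s_i\in K$. For $p\in L(A)$ define

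$$z(p)=\sum_{i=1}^n\frac{a_i}{w_h(t(p,s_i))},\qquad v_i(p)=\frac{a_i}{z(p)\,w_h(t(p,s_i))}. \tag{2.11}$$

By (2.2) and Lemma 2.1, $1/w_h$ is continuous on $[0,1]$ and positive on $(0,1]$. Also $t(p,s_i)>0$ for some $i$, because $\langle A,j(p)\rangle\ge a_1$. So $z(p)>0$, and $v=(v_1,\dots,v_n)$ is a continuous map from $L(A)$ to the probability simplex.

For every $q\in M$ and every $i$,
$$z(p)v_i(p)\big(g_h(t(q,s_i))-g_h(t(p,s_i))\big)\ge a_i\big(t(p,s_i)-t(q,s_i)\big).$$
If $v_i(p)>0$, this is the tangent line inequality. If $v_i(p)=0$, it holds because $t(p,s_i)=0$. Summing over $i$, we see that the Fréchet function $F_p$ of $\sum_iv_i(p)Q_{s_i,h}$ satisfies

$$z(p)\big(F_p(q)-F_p(p)\big)\ge\langle A,j(p)-j(q)\rangle\ge0. \tag{2.12}$$

So $p$ is an intrinsic mean of this mixture. It is the only one if $A$ is nonfocal.

*(c) implies (a).* Suppose that some $A$ as above is focal. By (c), each weight vector $v$ in the simplex determines a unique intrinsic mean $\mu(v)$ of $\sum_iv_iQ_{s_i,h}$. The map $v\mapsto\mu(v)$ is continuous, since $M$ is compact and the Fréchet function is jointly continuous in the weights and the point. By (2.12), $\mu(v(p))=p$ for all $p\in L(A)$. Thus the inclusion $L(A)\to M$ factors through a contractible space, which contradicts (E2).

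*(a) implies (d).* Let $\mu$ be the intrinsic mean of a distribution on $K$, and let $W$ be as in Proposition 2.2. If $\mu\in C(x)$ with $x\in K$, then some $W+cj(x)$ is focal, by Lemma 2.3. This is a positive multiple of a point of $\operatorname{conv}j(K)$, contrary to (a).

*(d) implies (a).* If (a) fails, choose a focal $A=\sum_{i=1}^na_ij(s_i)$ with $n$ as small as possible. Then $n\ge2$, and $A'=A-a_nj(s_n)$ is nonfocal. By Lemma 2.3, the single point $p$ of $L(A')$ lies in $C(s_n)$. Apply (2.12) to $A'$ with $h=\delta$. It shows that $p$ is the unique intrinsic mean of a distribution on $\{s_1,\dots,s_{n-1}\}$, so (d) fails. □

Now let $X_1,\dots,X_n$ be iid observations from $Q$, and let $\mu_n$ be any measurable choice of an intrinsic mean of their empirical distribution.

**Theorem 2.5.** *Let $Q$ be a mixture with centers in an admissible set $K$, and let $\mu$ be its intrinsic mean. Let $\phi=\exp_\mu^{-1}$ on $M\setminus C(\mu)$, expressed in an orthonormal basis of $T_\mu M$. Then $Q(C(\mu))=0$, $E\phi(X_1)=0$, and*

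$$F(\exp_\mu v)=F(\mu)+\tfrac12v'\Lambda v+o(|v|^2), \tag{2.13}$$

*where $\Lambda$ is positive definite and $\Lambda\ge2\gamma_K\,(E\,a(H))\,I$. With $\Sigma=4E(\phi(X_1)\phi(X_1)')$,*

$$\sqrt n\,\phi(\mu_n)\xrightarrow{\mathcal L}N(0,\Lambda^{-1}\Sigma\Lambda^{-1}). \tag{2.14}$$

*The limit is nonsingular if $Q$ has a nonzero absolutely continuous part, in particular if $H\ne\delta$ with positive probability.*

*Proof.* Let $w$ and $W$ be as in Proposition 2.2. Since $w<\infty$ almost surely, $S\notin C(\mu)$ almost surely on the event $H=\delta$. The other components of $Q$ are absolutely continuous, so $Q(C(\mu))=0$.

The function $v\mapsto\rho^2(\exp_\mu v,x)$ is Lipschitz near $0$, uniformly in $x$. For $x\notin C(\mu)$ it has gradient $-2\phi(x)$ at $0$. Dominated convergence and the minimality of $\mu$ give $E\phi(X_1)=0$.

Put $\tau(v)=t(\exp_\mu v,S)$ and $f(v)=g_H(\tau(v))$. Almost surely $f$ is $C^2$ near $0$. We claim that $e(v)=f(v)-f(0)-Df(0)v$ satisfies

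$$-w|v|^2\le e(v)\le|v|^2. \tag{2.15}$$

Fix a unit vector $u$. Since $M$ has nonnegative curvature, $\xi\mapsto\rho^2(\exp_\mu\xi u,x)-\xi^2$ is concave for every $x$, by Toponogov's theorem. By (2.1), $f(\xi u)-\xi^2$ is then concave, which gives the upper bound.

For the lower bound, note that $\tau(\xi u)$ has the form $b_0+b_1\cos2\xi+b_2\sin2\xi$ and takes values in $[0,1]$. Its second derivative is therefore at most $2$ in absolute value. The convexity of $g_H$ and the relation $Df(0)=-wD\tau(0)$ give
$$e(v)\ge-w\big(\tau(v)-\tau(0)-D\tau(0)v\big)\ge-w|v|^2 .$$
This proves (2.15).

By (2.15), the quantity $|e(v)-\frac12v'D^2f(0)v|/|v|^2$ is bounded by the integrable variable $2(1+w)$. It tends to $0$ almost surely as $v\to0$. Dominated convergence gives (2.13) with

$$\Lambda=E\,D^2f(0), \tag{2.16}$$

the linear term vanishing because $\mu$ is a minimizer. Comparison with (2.8) shows that $\Lambda\ge2\gamma(W)I$, which gives both assertions about $\Lambda$.

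Since the mean is unique, $\mu_n\to\mu$ almost surely ([6], Theorem 2.3). We now apply van der Vaart [24], Theorem 5.23. It states that a consistent M-estimator is asymptotically normal if the criterion is locally Lipschitz with a square integrable constant, is almost surely differentiable at the true value, and has an expectation with a nonsingular second order expansion there. The dispersion is $\Lambda^{-1}\Sigma\Lambda^{-1}$, where $\Sigma$ is the second moment matrix of the gradient. All these hypotheses have been verified, so (2.14) holds.

Finally, $\Sigma$ is singular only if $\phi(X_1)$ lies almost surely in a hyperplane. This is impossible when $Q$ has a nonzero absolutely continuous part. □

The next result makes admissibility explicit in several cases. On the projective spaces, the triple product
$$B(x,y,z)=(x^*y)(y^*z)(z^*x)$$
does not depend on the choice of unit representatives.

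**Corollary 2.6.** *(i) Open balls of radius $\frac\pi4$ are admissible. If $K$ lies in a closed ball of radius $R<\frac\pi4$, then $\gamma_K\ge\cos2R$.*

*(ii) A Borel set $K\subseteq S^d$ is admissible if and only if its convex hull in $\mathbb R^{d+1}$ does not contain $0$.*

*(iii) A set $\{x,y,z\}$ in $\mathbb RP^d$ or $\mathbb CP^d$ is admissible if and only if $B(x,y,z)\notin(-\infty,0]$.*

*(iv) A Borel set $K\subseteq\mathbb RP^d$ is admissible if and only if $B>0$ on $K^3$. For connected $K$, this holds if and only if no two points of $K$ are at distance $\frac\pi2$.*

*Proof.* For $A\in\operatorname{conv}j(M)$ and $o\in M$, one has $\gamma(A)\ge2\langle A,j(o)\rangle-1$. On the sphere this is the Cauchy–Schwarz inequality. On the projective spaces it holds because $A$ is nonnegative definite with trace $1$. Taking $o$ to be the center of the ball gives (i). Part (ii) restates the definition.

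For (iii), if two of the points are orthogonal, then $B=0$ and the sum of their images under $j$ is focal. Otherwise choose representatives with $x^*y>0$. The nonzero eigenvalues of $\sum_ia_ix_ix_i^*$ are those of the Gram matrix $(\sqrt{a_ia_l}\,x_i^*x_l)_{i,l}$. By Perron's theorem, each convex combination of $j(x)$ and $j(y)$ is nonfocal, and its top eigenvector is a nonnegative combination of $x$ and $y$. By continuity, all such combinations occur up to scale. Lemma 2.3 shows that $\{x,y,z\}$ is inadmissible exactly when $z$ is orthogonal to one of them. This means that $(y^*z)(z^*x)$ is real and negative.

In (iv), necessity follows from (iii). Suppose that $B>0$ on $K^3$. Fix $z\in K$, and represent each $x\in K$ so that $x'z>0$. Then all inner products are positive, and Perron's theorem applies to every Gram matrix as above with positive weights. For the last assertion, if $K$ is connected and has no orthogonal pair, then $B$ is continuous and nonzero on the connected set $K^3$. It is positive there because $B(x,x,x)=1$. □

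*Remark 2.1.* By (ii), every mixture of von Mises–Fisher distributions with mean directions in an open hemisphere has a unique intrinsic mean and a nonsingular normal limit. The positive concentrations may vary freely between components. By (iv), the same holds for Watson mixtures with positive concentrations whose centers lie in a connected Borel set with no orthogonal pair. This includes mixtures on the rotation group $SO(3)=\mathbb RP^3$.

*Remark 2.2.* For a single center, a nonconstant nondecreasing $h$ is enough for uniqueness ([19]). For mixtures, convexity cannot simply be dropped. On $S^d$, take two centers $s_1,s_2$ with equal weights, at any distance $r\in(0,\frac\pi2)$. Let $h\propto1-\chi$, where $\chi\not\equiv0$ is smooth and nonincreasing, $0\le\chi\le1$, and $\chi$ is supported in $[0,\epsilon]$. Up to an additive constant and a positive factor, $F$ converges uniformly as $\epsilon\to0$ to
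$$-\sum_{i=1}^2\Big(\frac\pi2-\rho(p,s_i)\Big)^2.$$
On the bisector of $s_1$ and $s_2$, this limit is at least $-2(\frac\pi2-\frac r2)^2$. Its value at $s_1$ is $-(\frac\pi2)^2-(\frac\pi2-r)^2$, which is strictly smaller. So for small $\epsilon$ no mean lies on the bisector, and by symmetry there are at least two means.

## 3. Application to the planar shape space $\Sigma_2^k$

Let $k\ge3$, and regard a **$k$-ad** as a vector in $\mathbb C^k$ whose coordinates are not all equal. Centering projects it orthogonally to a subspace, which we identify with $\mathbb C^{k-1}$. The norm of the centered vector is the **size** of the $k$-ad, and the complex line that it spans is its **shape**. With D. G. Kendall's metric [17], the shape space $\Sigma_2^k$ is $\mathbb CP^{k-2}$, normalized as in Section 1.

Consider the perturbation model

$$Y=Z+\sigma\varepsilon. \tag{3.1}$$

Here $Z$ is a random $k$-ad describing the true variation in the population, and $\sigma\ge0$ is a random scale which may depend on $Z$. The vector $\varepsilon$ has iid standard complex normal coordinates and is independent of $(Z,\sigma)$. Let $Q$ be the distribution of the shape $X$ of $Y$.

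**Theorem 3.1.** *Suppose that the shape of $Z$ lies almost surely in an admissible set $K\subseteq\Sigma_2^k$. Then, whatever the joint law of $(Z,\sigma)$, $Q$ has a unique intrinsic mean $\mu$, and (2.14) holds with $\Lambda$ positive definite. The limit is nonsingular if $P(\sigma>0)>0$. Identify $T_\mu\Sigma_2^k$ with $\mathbb C^{k-2}$, and put $V=\phi(X)$ and $r=|V|$. Then the quadratic form of $\Lambda$ is*

$$\Lambda(u,u)=2E\Big(r\cot r\,|u|^2+\frac{1-r\cot r}{r^2}(\operatorname{Re}u^*V)^2-\frac{\tan r}{r}(\operatorname{Im}u^*V)^2\Big), \tag{3.2}$$

*with the integrand defined by continuity at $r=0$.*

*Conversely, suppose that $K$ is not admissible. Then for every constant $\sigma\ge0$ there is a $Z$ of size $1$, taking finitely many values with shapes in $K$, for which $Q$ has more than one intrinsic mean.*

*Proof.* Condition on $(Z,\sigma)$. Let $s$ be the centered and normalized $Z$. If $\sigma=0$, the law of $X$ is $Q_{s,\delta}$. If $\sigma>0$, let $\sqrt\kappa$ be the size of $Z$ divided by $\sigma$. Then $X$ is the line spanned by a random vector in $\mathbb C^{k-1}$ with density proportional to $\exp(-|y-\sqrt\kappa s|^2)$. Integrating out its modulus and phase, we find that $X$ has density $h_\kappa(t(s,\cdot))$ with respect to $m$, where
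$$h_\kappa(t)\propto\int_0^\infty e^{-\xi^2}I_0(2\xi\sqrt{\kappa t})\,\xi^{2k-3}\,d\xi .$$
Expanding the Bessel function $I_0$ and normalizing gives the offset normal density of Mardia and Dryden (see [8]) in the form

$$h_\kappa(t)=e^{-\kappa}\sum_{l=0}^\infty\binom{k+l-2}{l}\frac{(\kappa t)^l}{l!}. \tag{3.3}$$

All coefficients are positive, so $h_\kappa$ is a kernel. Thus $Q$ is a mixture with centers in $K$, and Theorems 2.4 and 2.5 apply. The converse is the implication from (c) to (a) in Theorem 2.4, with $h=h_{1/\sigma^2}$, or $h=\delta$ if $\sigma=0$.

It remains to prove (3.2). Represent a shape outside $C(\mu)$ by $x=\mu\cos r+\theta\sin r$, where $\theta$ is a unit vector orthogonal to $\mu$. Then $\phi(x)=r\theta$. Let $u$ be a unit vector orthogonal to $\mu$, and put $\zeta=u^*\theta$. Along the geodesic $\mu\cos\xi+u\sin\xi$, the function $t(\cdot,x)$ equals
$$\tau(\xi)=|\cos\xi\cos r+\zeta\sin\xi\sin r|^2 .$$
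Hence
$$\tau'(0)=\sin2r\,\operatorname{Re}\zeta,\qquad\tau''(0)=2(|\zeta|^2\sin^2r-\cos^2r).$$
From (2.2), $g_\delta''(\cos^2r)=(2-4r\cot2r)/\sin^22r$. Using $2\cot2r=\cot r-\tan r$, we obtain

$$(g_\delta\circ\tau)''(0)=2r\cot r+2(1-r\cot r)(\operatorname{Re}\zeta)^2-2r\tan r\,(\operatorname{Im}\zeta)^2. \tag{3.4}$$

Now regard $Q$ as the mixture (1.3) with $(S,H)=(X,\delta)$, and define $e(v)$ as in the proof of Theorem 2.5. The bounds (2.15) still hold, with $w=2r/\sin2r$, because $Q(C(\mu))=0$. Since $EV=0$,
$$E\,e(\xi u)=F(\exp_\mu\xi u)-F(\mu)\ge0 .$$
As $e(\xi u)/\xi^2\le1$, Fatou's lemma shows that (3.4) has nonnegative expectation for every $u$. Summing over a real orthonormal basis gives $E(r\tan r)<\infty$. Therefore $w=r\cot r+r\tan r$ is integrable.

The dominated convergence argument leading to (2.16) now applies to this representation of $Q$. It shows that $\Lambda(u,u)$ is the expectation of (3.4), which is (3.2). □

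*Remark 3.1.* By Corollary 2.6(i), Theorem 3.1 applies whenever the true shapes lie in an open ball of radius $\frac\pi4$, however large the errors are. Admissible sets can have much larger radius. By Perron's theorem, the shapes having positive coordinates in a fixed unitary basis of $\mathbb C^{k-1}$ form an admissible set. Since $\gamma$ is continuous, each compact subset of it has an admissible open neighborhood in $\Sigma_2^k$. Choose the subset to contain points close to all the basis vectors. This gives, for every $\epsilon>0$, an admissible open set that lies in no ball of radius $\arccos\big((k-1)^{-1/2}\big)-\epsilon$.

*Remark 3.2.* The last two terms of (3.4) appear with the opposite signs in formula (3.9) of [4], and in the expressions for $\Lambda$ derived from it. As a check on (3.4), the radial direction $\zeta=1$ must give the value $2$. The radius $R\approx0.371\pi$ in Theorem 3.1 of [4] comes from these signs. The conclusion of that theorem is correct under its standing assumption that the support lies in a ball of radius $\frac\pi4$, by [1] or by Theorem 2.5.

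Without that assumption, no radius about the mean larger than $\frac\pi4$ guarantees a nonsingular $\Lambda$. Indeed, fix orthonormal $\mu,\theta$ and $\frac\pi4<r<\frac\pi2$. Define $c\in(0,1)$ by $1-c+2cr\cot2r=0$. Place mass $1-c$ at $\mu$ and mass $\frac c2$ at each of $\mu\cos r\pm\theta\sin r$. The matrix $W$ in (2.10) is then a positive multiple of $\mu\mu^*+\theta\theta^*$, so $\mu\in L(W)$. The inequality in (2.10) uses only convexity, and the atom at $\mu$ makes it strict for $p\ne\mu$. Thus $\mu$ is the unique intrinsic mean, while (3.4) gives $\Lambda(i\theta,i\theta)=0$. For absolutely continuous examples of this kind for local means on spheres, see [21].
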